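# LARGE DEVIATIONS OF U-STATISTICS UNDER CRAMÉR'S CONDITION IN THE NON I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We consider $U$-statistics of arbitrary independent observations whose kernel has, on average, one finite exponential moment. Large deviation probabilities are determined up to a power of $n$ by an entropy minimisation over product laws, at every level where the difference quotients of the rate function stay below an explicit threshold. The threshold is sharp for the underlying Laplace formula. Beyond it, the exponential rates of bounded Lipschitz functionals are recovered to any fixed accuracy by conditioning on a bounded number of observations.

*AMS (2020) subject classification:* 60F10, 62E20.

*Key words and phrases:* Large deviation, $U$-statistic, Cramér's condition, relative entropy, Hoeffding decomposition.

## 1. INTRODUCTION

Dasgupta (1984) proposed to reduce large deviations of a $U$-statistic of independent, non identically distributed observations to those of independent summands. Writing $\delta_m$ for the averaged $2m$-th moment of the kernel, he asked whether this can be done under the Cramér type condition $\delta_m=O((2m)!)$.

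The reduction stated there, to the Hájek projection under the original law, fails even for bounded kernels. For random signs and the kernel $xy+(x+y)/2$ we have $U_n=\bar X+\bar X^2+O(1/n)$. The projection is $\bar X$, and $\{U_n>3/4\}$ is exponentially more likely than $\{\bar X>3/4\}$.

For i.i.d. observations and kernels with all exponential moments, the correct exponent is a minimum relative entropy; see Eichelsbacher and Löwe (1995) and Eichelsbacher and Schmock (2002). Bhattacharya, Deb and Mukherjee (2022) allow convergent arrays of weights. These results leave an error $o(n)$ in the logarithm. Quantitative versions belong to the theory begun by Chatterjee and Dembo (2016). For bounded kernels it gives errors in the logarithmic Laplace transform of order $n^{2/3}$ on finite alphabets (Jain, Koehler and Risteski, 2018) and $n^{1/2}$ for random signs (Augeri, 2019). Logarithmic or bounded errors are known under additional structure, for example:

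- i.i.d. observations on a finite set (Hoeffding, 1965);
- i.i.d. observations with a smooth non-degenerate optimum (Bolthausen, 1986);
- quadratic interactions of low rank (Eldan, 2018);
- repulsive Riesz interactions (Delgadino, Gvalani and Rosenzweig, 2026).

Here we obtain a logarithmic error without such structure, under the moment condition Dasgupta asked about, and we find how far that condition reaches.

Let $X_1,\dots,X_n$ be independent, with laws $\mu_i$ on arbitrary measurable spaces, and let $\mu=\otimes\mu_i$. Let $n\ge r\ge2$. For each $r$-subset $B$ of $\{1,\dots,n\}$ let $\phi_B$ be a measurable $\mathbb R^d$-valued function of $X_B=(X_i)_{i\in B}$. With "av" denoting an arithmetic mean, put $U_n=\operatorname{av}_B\phi_B(X_B)$. Our only assumption on the kernels is that for some $s>0$ and $K<\infty$,
$$\operatorname{av}_B E\,e^{s|\phi_B|}\le K. \tag{1.1}$$
The condition $\delta_m=O((2m)!)$ gives (1.1), uniformly in $n$, for every $s<1$. The stronger hypothesis (3.6) of Dasgupta's paper gives it for every $s$.

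Let $H(\cdot\,|\,\cdot)$ denote relative entropy, $H(Q)=H(Q|\mu)$, and let $\mathcal P_0$ be the set of product laws of finite entropy. For $\Phi:\mathbb R^d\to\mathbb R$ define
$$F_n(\Phi)=\log Ee^{n\Phi(U_n)},\qquad M_n(\Phi)=\sup_{\xi\in\mathcal P_0}\{n\Phi(E_\xi U_n)-H(\xi)\}.$$
Our main result (Theorem 1) is that if $\Phi$ is $\lambda$-Lipschitz and $\lambda<s/r$, then
$$|F_n(\Phi)-M_n(\Phi)|\le C(1+\log K)^2\log n, \tag{1.2}$$
where $C$ depends only on $r$, $d$ and $r\lambda/s$. No convexity, smoothness, non-degeneracy or uniqueness of the optimum is needed.

For a 1-Lipschitz real function $g$, for instance the identity when $d=1$, put
$$I_n(a)=n^{-1}\inf\{H(\xi):\xi\in\mathcal P_0,\ g(E_\xi U_n)\ge a\}.$$
Theorem 2 gives
$$n^{-C}e^{-nI_n(a)}\le P(g(U_n)>a)\le P(g(U_n)\ge a)\le n^{C}e^{-nI_n(a)} \tag{1.3}$$
whenever $I_n(a)$ is finite and the difference quotients of $I_n$ at $a$ are at most $\lambda<s/r$. Here $C$ also depends on $K$. The level need not be small. When $s$ can be taken large, the excluded levels have small Lebesgue measure in any range where $I_n$ is bounded.

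Theorem 3 shows that for $\lambda>s/r$ the error in (1.2) can be of order $n$, even in the i.i.d. case. Theorem 4 shows what is true instead. For every bounded Lipschitz $\Phi$, the value $F_n(\Phi)$ is attained to within $\varepsilon n$ by a law under which the observations are independent given $k$ of them, with $k$ not depending on $n$.

## 2. MOMENT ESTIMATES UNDER A CHANGE OF MEASURE

By rescaling we take $s=1$ in all proofs. In Sections 2 and 3 the sample spaces are finite and every point has positive mass; this restriction is removed in Section 4. The function $\Phi$ is $\lambda$-Lipschitz,
$$\gamma=r\lambda\in(0,1),\qquad \Gamma=1+\log K,$$
and $C$ is a generic constant depending only on $r,d,\gamma$.

We write $\pi(w)=\int w\,d\pi$, and $\mu_T(w)$ for the integral over the coordinates in $T$ only. The *tilt* of $\pi$ by $u$ is the law with density $e^u/\pi(e^u)$. The functional $\Lambda_i(u)=\log\mu_i(e^u)$ is convex. We use the entropy inequality
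$$\nu(w)\le H(\nu|\pi)+\log\pi(e^w), \tag{2.1}$$
in which equality holds exactly when $\nu$ is the tilt of $\pi$ by $w$. We also use the inequality of Finner (1992). Suppose $u_l\ge0$ depends only on the coordinates in $A_l$, and $c_l\ge0$ satisfy $\sum_{l:\,i\in A_l}c_l\le1$ for each $i$. Then for every product probability $\pi$,
$$\pi\Big(\prod_l u_l^{c_l}\Big)\le\prod_l\pi(u_l)^{c_l}. \tag{2.2}$$

For $|T|\le r$ define the nonnegative quantities
$$\alpha_T(x)=\operatorname{av}_{B\supset T}\log\mu_T(e^{|\phi_B|})(x),\qquad \kappa_T=\operatorname{av}_{B\supset T}\log\mu(e^{|\phi_B|}).$$
By (1.1), the proportion of $B$ with $\kappa_B>\log K+t$ is at most $e^{-t}$. Together with Jensen's inequality this gives, for $k\le r$,
$$\kappa_\emptyset\le\log K,\qquad \operatorname{av}_{|T|=k}\kappa_T^2\le C\Gamma^2,\qquad \max_T\kappa_T\le\log K+r\log n. \tag{2.3}$$
An index outside $T$ belongs to a proportion at most $r/n$ of the sets $B\supset T$. Hence (2.2) gives
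$$\log\mu(e^{n\alpha_T/r})\le n\kappa_T/r. \tag{2.4}$$
Finally put
$$\psi_B=\log\sum_{T\subset B}\mu_T(e^{|\phi_B|})\ \ge1,\qquad V=\operatorname{av}_B\psi_B^2,$$
so that $\log\mu(e^{\psi_B})=\kappa_B+r\log2$.

**Lemma 2.1:** *Let $\nu$ be the tilt of $\pi$ by $u$, where $|u|\le\gamma G$. For $w\ge0$ and $m\ge1$,*
$$\|w\|_{L^m(\nu)}\le C\{m+\log\pi(e^G)+\log\pi(e^w)\}.$$

*Proof:* Let $N=\log\pi(e^G)$. By Jensen's inequality $\pi(e^u)\ge e^{-\gamma N}$, so $d\nu/d\pi\le e^{\gamma(G+N)}$. The inequalities of Hölder and Markov give $\nu(w>t)\le e^{2\gamma N}\{\pi(e^w)e^{-t}\}^{1-\gamma}$. Integrate this bound. ∎

**Lemma 2.2:** *If $Q$ is the tilt of $\mu$ by $n\Phi(U_n)$, then $Q(V)\le C\Gamma^2$.*

*Proof:* We have $|n\Phi(U_n)-n\Phi(0)|\le\gamma n\alpha_\emptyset/r$. Lemma 2.1 with $w=n\alpha_T/r$, and (2.4), give
$$\|\alpha_T\|_{L^2(Q)}\le C(\Gamma+\kappa_T). \tag{2.5}$$
Given the coordinates outside $B$, the $Q$-law of $X_B$ is a tilt of $\mu_B$ by a function bounded in absolute value by $\gamma G_B$, where
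$$G_B=\binom{n-1}{r-1}^{-1}\sum_{B'\cap B\ne\emptyset}|\phi_{B'}|.$$
Apply (2.2) in the coordinates of $B$ and group the sets $B'$ according to $T=B'\cap B$. This gives $\log\mu_B(e^{G_B})\le\sum_{\emptyset\ne T\subset B}\alpha_T$ at every point. Lemma 2.1, applied conditionally, now yields
$$Q(\psi_B^2)\le C\,Q\Big[\Big(1+\kappa_B+\sum_{\emptyset\ne T\subset B}\alpha_T\Big)^2\Big].$$
Average over $B$ and use (2.5) and (2.3). ∎

## 3. LINEARISATION AND ESTIMATES OF THE REMAINDER

We attach a product law to each sample point $x$ by one sweep of coordinate ascent. Fix $\theta\in\mathbb R^d$ with $|\theta|\le\gamma$. For $i=1,\dots,n$ in turn, put
$$h_i(z)=\operatorname{av}_{B\ni i}\int\phi_B\,d(\xi_1\otimes\dots\otimes\xi_{i-1}\otimes\delta_z\otimes\delta_{x_{i+1}}\otimes\dots\otimes\delta_{x_n}),$$
and let $\xi_i$ be the tilt of $\mu_i$ by $\theta\cdot h_i$, with density $p_i$. Write $\xi=\xi^{x,\theta}=\otimes\xi_i$ and $p^{x,\theta}=\prod p_i$.

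**Lemma 3.1:** *For each $x$ there is $\theta$ with $|\theta|\le\gamma$ such that*
$$n\Phi(U_n(x))\le M_n(\Phi)+\log p^{x,\theta}(x).$$

*Proof:* Replacing $\delta_{x_i}$ by $\xi_i$ at step $i$ lowers the mean of $U_n$ by $(r/n)\{h_i(x_i)-\xi_i(h_i)\}$. Also
$$\theta\cdot\{h_i(x_i)-\xi_i(h_i)\}=\log p_i(x_i)-H(\xi_i|\mu_i).$$
Summing over $i$, and writing $\Delta(\theta)=U_n(x)-\xi^{x,\theta}(U_n)$, we get the exact identity
$$(n/r)\,\theta\cdot\Delta(\theta)+H(\xi^{x,\theta})=\log p^{x,\theta}(x). \tag{3.1}$$

Let $\Pi$ be the nearest point projection onto the ball of radius $\gamma$. By Brouwer's theorem the continuous map $\theta\mapsto\Pi(\theta+\Delta(\theta))$ has a fixed point. There $(\theta'-\theta)\cdot\Delta\le0$ for all $\theta'$ in the ball, so $\theta\cdot\Delta=\gamma|\Delta|$. Thus (3.1) reads $\lambda n|\Delta|+H(\xi)=\log p^{x,\theta}(x)$. The lemma follows from $\Phi(U_n(x))\le\Phi(\xi(U_n))+\lambda|\Delta|$. ∎

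The function $p^{x,\theta}(x)$ is not a density, because the tilt has been fitted to $x$. We compare it with a true density, obtained by predicting the coordinates in random order. The logarithmic cost of sequential prediction is familiar in parametric coding (Rissanen, 1984), and random order was used for dense optimisation by Mathieu and Schudy (2008).

**Lemma 3.2:** *There is a probability density $q$ with respect to $\mu$ such that, for all $x$ and $|\theta|\le\gamma$,*
$$\log p^{x,\theta}(x)\le\log q(x)+C\,V(x)\log n.$$

*Proof: Step 1. Size of the tilts.* Fix $x,\theta$ and let $Y$ have law $\xi$. For $B\ni i$ let $W_{i,B}(z)$ be the value of $\phi_B$ at $(Y_1,\dots,Y_{i-1},z,x_{i+1},\dots,x_n)$. Then $h_i=\operatorname{av}_{B\ni i}EW_{i,B}$. Put
$$G_i=\operatorname{av}_{B\ni i}E|W_{i,B}|,\qquad a_i=\Lambda_i(G_i),\qquad b_i=1+\operatorname{av}_{B\ni i}E\big[\Lambda_i(|W_{i,B}|)^2\big].$$
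We have $|\theta\cdot h_i|\le\gamma G_i$, and $a_i^2\le b_i$ by convexity.

Apply Lemma 2.1 to $\otimes_{j\in B,\,j<i}\xi_j$, with $G=\sum_{j\in B,\,j<i}G_j$, taking $w=\Lambda_i(|W_{i,B}|)$ or $w=|W_{i,B}(x_i)|$. In both cases $\log\pi(e^w)\le\psi_B(x)$. Averaging over $B\ni i$ gives
$$b_i+G_i(x_i)\le C\operatorname{av}_{B\ni i}\psi_B(x)^2+\frac Cn\sum_{j<i}b_j .$$
Lemma 2.1 also gives $\xi_i(G_i)\le Cb_i$. By the discrete Gronwall inequality,
$$n^{-1}\sum_i\{b_i+G_i(x_i)+\xi_i(G_i)\}\le C\,V(x). \tag{3.2}$$

*Step 2. Estimating one tilt.* Fix $i$, an integer $0\le k\le n$, and $\theta'$ with $|\theta'|\le\gamma$ and $|\theta'-\theta|\le1/n$. Let $W_1,\dots,W_k$ be independent copies of $W_{i,B}$, with $B\ni i$ also chosen uniformly at random. Let $\hat h$ be their average, with $\hat h=0$ if $k=0$. Let $\hat p$ be the density of the tilt of $\mu_i$ by $\theta'\cdot\hat h$. We claim that for every $z$,
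$$\log p_i(z)-E\log\hat p(z)\le C\{b_i+G_i(z)\}/(k+1). \tag{3.3}$$

For $k=0$ this follows from $\log p_i\le G_i+a_i$. For $k\ge1$ the left side equals
$$(\theta-\theta')\cdot h_i(z)+\{\Lambda_i(\theta'\cdot h_i)-\Lambda_i(\theta\cdot h_i)\}+\{E\Lambda_i(\theta'\cdot\hat h)-\Lambda_i(\theta'\cdot h_i)\}.$$
The first term is at most $G_i(z)/n$. By convexity, the second is at most $1/n$ times the mean of $G_i$ under the tilt by $\theta'\cdot h_i$. By Lemma 2.1 this is at most $Cb_i/n$.

For the third term put $u_l=k^{-1}\theta'\cdot\{W_1+\dots+W_l+(k-l)h_i\}$. The increment $u_l-u_{l-1}=\theta'\cdot(W_l-h_i)/k$ is centred and independent of $u_{l-1}$. Let $\nu_t$ be the tilt of $\mu_i$ by $(1-t)u_{l-1}+tu_l$. The second derivative of $\Lambda_i$ along this segment is a variance under $\nu_t$, so Taylor's formula gives
$$E\Lambda_i(u_l)-E\Lambda_i(u_{l-1})\le k^{-2}\int_0^1E\,\nu_t\big((|W_l|+G_i)^2\big)\,dt .$$
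The function defining $\nu_t$ is bounded in absolute value by $\gamma G$, where $G$ is a convex combination, with non-random weights, of $|W_1|,\dots,|W_k|,G_i$. Hence $E[\Lambda_i(G)^2]\le b_i$. By Lemma 2.1 the integrand is at most $Cb_i$. Summing over $l$ proves (3.3).

*Step 3. Construction of $q$.* Let $D_1,\dots,D_n$ be independent uniform $(r-1)$-subsets of $\{1,\dots,n\}$. Introduce auxiliary variables $y^l_j$, for $l\le n$ and $j\in D_l$, with $y^l_j$ in the $j$-th sample space.

For $l\le n+1$ let $k_{i,l}$ be the number of $m<l$ with $i\notin D_m$. For each such $m$, evaluate $\phi_{D_m\cup\{i\}}$ with $z$ in place $i$, with $y^m_j$ in the places $j<i$, and with $x_j$ in the places $j>i$. Let $\hat h_{i,l}(z)$ be the average of these values, or zero if there are none. Let $\hat p_{i,l}$ be the density of the tilt of $\mu_i$ by $\theta'\cdot\hat h_{i,l}$. Let $\tau_i$ be the first $l$ with $i\in D_l$, or $n+1$ if there is none. Put
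$$q_{\theta',D}(x,y)=\prod_i\hat p_{i,\tau_i}(x_i)\ \prod_{l\le n}\prod_{i\in D_l}\hat p_{i,l}(y^l_i).$$

The function $\hat p_{i,l}$ depends only on the $x_j$ with $\tau_j<l$ and the $y^m$ with $m<l$. Integrating in decreasing order of $l$ shows that $q_{\theta',D}$ is a probability density with respect to the corresponding product of the $\mu_i$. Let $\Theta$ be a $1/n$-net of the ball $|\theta'|\le\gamma$ with $|\Theta|\le(3n)^d$. Define $q$ as the $x$-marginal of $q_{\theta',D}$, averaged over $D$ and over $\theta'\in\Theta$.

Now fix $x,\theta$ and take $\theta'\in\Theta$ within $1/n$ of $\theta$. Given $D$, let the $Y^l_i$ be independent with laws $\xi_i$. Jensen's inequality gives
$$\log\frac{p^{x,\theta}(x)}{|\Theta|\,q(x)}\le\sum_iE\Big[\log\frac{p_i}{\hat p_{i,\tau_i}}(x_i)+\sum_{l:\,i\in D_l}\log\frac{p_i}{\hat p_{i,l}}(Y_i^l)\Big]. \tag{3.4}$$
In the $i$-th term, condition on the set of $m$ for which $i\in D_m$. Then $\hat p_{i,l}$ is distributed as in Step 2 with $k=k_{i,l}$, and it is independent of $Y_i^l$.

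Let $\rho=(r-1)/n$. For $k<n$ we have $P(k_{i,\tau_i}=k)\le\rho$. The expected number of $l$ with $i\in D_l$ and $k_{i,l}=k$ is at most $\rho/(1-\rho)\le r^2/n$. The value $k=n$ occurs only in the first summand, where (3.3) already carries the factor $1/(n+1)$. So the $i$-th term of (3.4) is at most
$$Cn^{-1}\log n\,\{b_i+G_i(x_i)+\xi_i(G_i)\}.$$
Now (3.2) and $V\ge1$ complete the proof. ∎

For the lower bound we need a small ball estimate. For sums of vectors with random signs, an estimate of this kind is due to Beck (1983).

**Lemma 3.3:** *There is $c=c(d)$ such that, for $n\ge2$ independent centred random vectors in $\mathbb R^d$ with $|v_i|\le1$, we have $P(|\sum v_i|\le c)\ge n^{-c}$.*

*Proof:* Constants in this proof depend only on $d$. Cover $[-n,n]^d$ by $(2n+1)^d$ disjoint unit cubes. Call a cube heavy if $\sum v_i$ falls in it with probability at least $(2n+1)^{-d-1}$. The other cubes have total probability at most $1/(2n+1)$. So the mean of $\sum v_i$, given that it falls in a heavy cube, has norm at most $1/2$.

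By Carathéodory's theorem there are $d+1$ heavy cubes whose centres have a convex combination, with weights $t_0,\dots,t_d$, of norm at most $C$. Take independent copies $v^0,\dots,v^d$ of the sequence. With probability at least $n^{-C}$ their sums lie in these cubes, and then $|\sum_at_a\sum_iv_i^a|\le C$.

Stromquist and Woodall (1985) proved that, for $m$ non-atomic probabilities on an interval and $t\in[0,1]$, some union of at most $m$ intervals has measure $t$ under each. Taking positive and negative parts, for each integrable $f:(0,n]\to\mathbb R^m$ there is a union $J$ of at most $2m$ intervals with $\int_Jf=t\int f$.

Apply this $d$ times to $f(u)=(v^0_{\lceil u\rceil},\dots,v^d_{\lceil u\rceil})$, restricted each time to the part not yet used. We get a partition $J_0,\dots,J_d$ with at most $C$ cut points and $\int_{J_a}f=t_a\int f$. Round the cut points to integers. On the event above, this gives a map $\sigma:\{1,\dots,n\}\to\{0,\dots,d\}$ with at most $C$ changes of value and $|\sum_iv_i^{\sigma(i)}|\le C$.

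There are at most $n^C$ such maps. For each fixed one, $\sum_iv_i^{\sigma(i)}$ has the law of $\sum v_i$. The union bound finishes the proof. ∎

We now bound the remainder of the Hoeffding decomposition by its moments, as Dasgupta did, but under the optimal product law.

**Lemma 3.4:** *Let $\Phi$ also be continuously differentiable, and let $\xi\in\mathcal P_0$, with density $p$, attain $M_n(\Phi)$. With $\xi$-probability at least $n^{-C}$,*
$$n|U_n-\xi(U_n)|+|\log p-H(\xi)|\le C\Gamma\log n .$$

*Proof:* Put $\theta=r\nabla\Phi(\xi(U_n))$, so that $|\theta|\le\gamma$. In this proof let $h_i(z)=\operatorname{av}_{B\ni i}E_\xi[\phi_B|X_i=z]$. Let $\eta_i$ be the tilt of $\mu_i$ by $\theta\cdot h_i$. By convexity of entropy, replacing $\xi_i$ by $(1-t)\xi_i+t\eta_i$ raises the objective by at least $tH(\xi_i|\eta_i)+o(t)$. Hence $\xi_i=\eta_i$.

With $L_i=h_i(X_i)-\xi_i(h_i)$ and $L=\sum L_i$, we therefore have
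$$\log p-H(\xi)=\theta\cdot L,\qquad n\{U_n-\xi(U_n)\}=rL+R,\qquad R=\sum_{2\le|T|\le r}f_T. \tag{3.5}$$
Here $f_T$ is the Hoeffding component of $nU_n$ under $\xi$. It depends only on $X_T$ and has mean zero in each of these variables. All norms below are taken under $\xi$, and
$$\|f_T\|_m\le Cn^{1-|T|}\operatorname{av}_{B\supset T}\|\phi_B\|_m. \tag{3.6}$$

Comparing $\xi$ with $\mu$ in the supremum, and using (2.1) and (2.4),
$$H(\xi)\le\lambda n\{\xi(\alpha_\emptyset)+\mu(\alpha_\emptyset)\}\le\gamma H(\xi)+2(n/r)\log K .$$
Thus $H(\xi)\le Cn\Gamma$. For $G_i(z)=\operatorname{av}_{B\ni i}E_\xi[\,|\phi_B|\mid X_i=z]$, convexity, (2.1) and (2.4) give
$$\Lambda_i(G_i)\le\xi(\alpha_{\{i\}})\le C\Gamma+\kappa_{\{i\}}.$$
Lemma 2.1 then gives $\|\phi_B\|_m\le C(m+\Gamma+\kappa_B+\sum_{i\in B}\kappa_{\{i\}})$ for all $m\ge1$. From now on take $m=4+(c+3)\log n$, with $c$ from Lemma 3.3. By (2.3),
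$$\operatorname{av}_B\|\phi_B\|_2^2\le C\Gamma^2,\qquad\max_B\|\phi_B\|_m\le C(\Gamma+\log n). \tag{3.7}$$

To estimate $R$, fix one of its $d$ components and fix $k\in\{2,\dots,r\}$. Let $X'$ be an independent copy of $X$, and put
$$\Delta_T=\sum_{A\subset T}(-1)^{|A|}f_T(X'_A,X_{T\setminus A}),\qquad \Sigma=\sum_{|T|=k}\Delta_T^2 .$$
Then $E[\Delta_T|X]=f_T$. Exchanging $X_j$ and $X'_j$ changes the sign of $\Delta_T$ exactly when $j\in T$. So $\sum\Delta_T$ has the law of $\sum\Delta_T\prod_{j\in T}\epsilon_j$, with independent signs $\epsilon_j$.

By Bonami (1970), a homogeneous multilinear polynomial of degree $k$ in random signs has $L^m$ norm at most $m^{k/2}$ times its $L^2$ norm. With Jensen's inequality this gives
$$\Big\|\sum_{|T|=k}f_T\Big\|_m\le m^{k/2}\|\Sigma\|_{m/2}^{1/2}.$$
By (3.6) and (3.7), $E\Sigma\le Cn^{2-k}\Gamma^2$. Reveal the pairs $(X_i,X_i')$ one at a time. The martingale differences $d_i$ of $\Sigma$ satisfy
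$$\|d_i\|_{m/2}\le2\sum_{T\ni i}\|\Delta_T\|_m^2\le Cn^{1-k}(\Gamma+\log n)^2.$$
Burkholder's inequality, in the form $\|\sum d_i\|_{m/2}\le m(\sum\|d_i\|_{m/2}^2)^{1/2}$, gives $\|\Sigma\|_{m/2}\le Cn^{2-k}\Gamma^2$. Summing over $k$ and over the components, $\|R\|_m\le C\Gamma\log n$.

Choose $t=C\Gamma\log n$ exceeding $e\|R\|_m$ and $e\max_i\|L_i\|_m$. Then $|R|$ and all $|L_i|$ are at most $t$, except with probability at most $(n+1)e^{-m}\le n^{-c}/2$. Moreover $\sum_iE|L_i|1_{\{|L_i|>t\}}\le nte^{-m}\le t$. Apply Lemma 3.3 to the variables $L_i1_{\{|L_i|\le t\}}$, centred and divided by $2t$. With probability at least $n^{-c}/2$ we obtain $|L|\le(2c+1)t$ and $|R|\le t$. Now use (3.5). ∎

## 4. PROBABILITIES OF DEVIATIONS UP TO A POWER OF $n$

The sample spaces are again arbitrary.

**Theorem 1:** *Assume (1.1), and let $\Phi$ be $\lambda$-Lipschitz with $0<\lambda<s/r$. Then for all $n\ge r$,*
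$$|F_n(\Phi)-M_n(\Phi)|\le C(1+\log K)^2\log n,$$
*where $C$ depends only on $r$, $d$ and $r\lambda/s$.*

*Proof:* First let the spaces be finite, and let $Q$ be as in Lemma 2.2. By Lemmas 3.1 and 3.2,
$$F_n(\Phi)=Q(n\Phi(U_n))-H(Q)\le M_n(\Phi)+\{Q(\log q)-H(Q)\}+C\,Q(V)\log n .$$
The term in braces is nonpositive by (2.1), so Lemma 2.2 gives the upper bound.

For the lower bound we may assume, after mollifying, that $\Phi$ is smooth. An optimal $\xi$ exists by compactness. Restricting $e^{F_n(\Phi)}=\xi(e^{n\Phi(U_n)}/p)$ to the event of Lemma 3.4 gives $F_n(\Phi)\ge M_n(\Phi)-C\Gamma\log n$.

In general, fix $n$. On each sample space choose increasing finite $\sigma$-fields such that all kernels are measurable for the product of the limiting $\sigma$-fields. Let $\phi_B^{(j)}$ and $U^{(j)}$ be the conditional expectations at stage $j$. These kernels satisfy (1.1) by Jensen's inequality, and $U^{(j)}\to U_n$ almost surely. By (2.4), $e^{n\Phi(U^{(j)})}$ is bounded in $L^{1/\gamma}$. Hence $F_n^{(j)}(\Phi)\to F_n(\Phi)$.

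A law whose density is measurable at stage $j$ gives $U^{(j)}$ and $U_n$ the same mean, so $M_n^{(j)}(\Phi)\le M_n(\Phi)$. Conversely, let $\xi\in\mathcal P_0$. Restriction to stage $j$ does not increase its entropy. By Doob's inequality $\sup_j|U^{(j)}|$ has a finite exponential moment, so it is $\xi$-integrable by (2.1). Thus $\xi(U^{(j)})\to\xi(U_n)$, and $M_n^{(j)}(\Phi)\to M_n(\Phi)$. The bound passes to the limit. ∎

**Theorem 2:** *Assume (1.1), let $0<\lambda<s/r$, and let $g$ be 1-Lipschitz. There is $C=C(r,d,r\lambda/s,K)$ such that, with $\varepsilon_n=C\log n/(sn)$, the bounds (1.3) hold at every level $a$ for which $I_n(a)<\infty$ and*
$$|I_n(b)-I_n(a)|\le\lambda|b-a|\quad\text{for all }b\le a+\varepsilon_n. \tag{4.1}$$
*If $I_n(b_0)\le A$, the levels $a\le b_0-\varepsilon_n$ violating (4.1) have outer Lebesgue measure at most $2A/\lambda$.*

*Proof:* Let $\lambda'=(\lambda+1/r)/2$, $\Phi_b(u)=-\lambda'(b-g(u))_+$ and $Z_b=e^{F_n(\Phi_b)}$. Let $c\log n$ be the bound of Theorem 1 for $\lambda'$. For every $b$ we have $M_n(\Phi_b)\ge-nI_n(b)$, and (4.1) for $b<a$ gives $M_n(\Phi_a)\le-nI_n(a)$. Hence
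$$P(g(U_n)\ge a)\le Z_a\le n^ce^{-nI_n(a)}.$$
Define $\delta$ by $(\lambda'-\lambda)n\delta=(2c+1)\log n$. Then $\delta\le\varepsilon_n$ if $C$ is large, and by (4.1),
$$n^{-c}e^{-nI_n(a)-\lambda n\delta}\le Z_{a+\delta}\le P(g(U_n)>a)+e^{-\lambda'n\delta}Z_a .$$
The last term is at most half of the left side. This proves (1.3).

Each exceptional level is an endpoint of an interval in $(-\infty,b_0]$ over which $I_n$ increases by more than $\lambda$ times its length. The union of these intervals differs from the union of their interiors by a countable set. Any compact subset of the latter is covered by two families of disjoint such interiors. Each family has total length at most $A/\lambda$, since $I_n$ is nonnegative and nondecreasing. ∎

## 5. DEVIATIONS BEYOND THE THRESHOLD

Let $\mathcal P_k$ consist of the laws of finite entropy with a density $p_S(x_S)\prod_{i\notin S}p_i(x_i|x_S)$, for some $S$ with $|S|\le k$. Under such a law the remaining observations are independent given $X_S$. For bounded $\Phi$ put
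$$M_{n,k}(\Phi)=\sup_{Q\in\mathcal P_k}\{nE_Q\Phi(U_n)-H(Q)\}.$$
By (2.1), $M_{n,k}(\Phi)\le F_n(\Phi)$. We first show that product laws do not suffice above the threshold.

**Theorem 3:** *For each $r\ge2$ there are i.i.d. observations and a symmetric kernel $\phi\ge0$, with $Ee^\phi<\infty$, having the following property. For every $\lambda>1/r$ some bounded $\lambda$-Lipschitz $\Phi$ satisfies, for all large $n$,*
$$F_n(\Phi)\ge\max\{M_n(\Phi),M_{n,0}(\Phi)\}+n .$$

*Proof:* Let $X=(Z,J,\omega)$. Here $P(Z=t)$ is proportional to $t^{-2}e^{-t}$ for $t=1,2,\dots$. Given $Z=t$, the index $J$ is uniform on $\{1,\dots,N_t\}$, where $N_t=\lceil e^{24t}\rceil$. The sequence $\omega(1),\omega(2),\dots$ consists of independent fair signs, independent of $(Z,J)$. Put
$$\phi=\frac1{r-1}\sum_{i\ne j\le r}Z_i\,\frac{1+\omega_j(J_i)}2 ,\qquad\text{so that}\qquad U_n=r\operatorname{av}_{i\ne j}Z_i\,\frac{1+\omega_j(J_i)}2 .$$
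Since $\phi\le Z_1+\dots+Z_r$, we have $Ee^\phi<\infty$. If $Z_1=\lceil an/r\rceil$ and $\omega_j(J_1)=1$ for all $j\ne1$, then $U_n\ge a$. So for $a>0$ and large $n$,
$$P(U_n\ge a)\ge e^{-n(a/r+1)}. \tag{5.1}$$

Let $\xi\in\mathcal P_0$ have marginal densities $p_i$ and entropies $H_i$. We estimate $E_\xi Z_i\omega_j(J_i)$. Since $E_\xi\log^+p_i\le H_i+1$, the event $\max(\log p_i,\log p_j)>4Z_i$ contributes at most $(H_i+H_j+2)/4$.

The rest of $\{Z_i=t\}$ contributes $t\,E_\mu[u(X_i)v(X_j)\omega_j(J_i)]$, where $0\le u,v\le e^{4t}$ and $u$ vanishes unless $Z_i=t$. Integrating over $X_i$ leaves a combination of the $N_t$ orthonormal signs $\omega_j(1),\dots,\omega_j(N_t)$, with coefficients at most $e^{4t}/N_t$. By the Cauchy–Schwarz inequality the contribution is at most $te^{8t}N_t^{-1/2}\le te^{-4t}$, which is summable.

Also $E_\xi Z_i\le H_i+\log Ee^Z$. Hence, for an absolute constant $c_0$,
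$$E_\xi U_n\le r\{3H(\xi)/(4n)+c_0\}.$$
Take $\lambda'=\min(\lambda,4/(3r))$ and $\Phi(u)=\lambda'\min(u_+,a)$. Both $M_n(\Phi)$ and $M_{n,0}(\Phi)$ are at most $4c_0n/3$. By (5.1), $F_n(\Phi)\ge n\{(\lambda'-1/r)a-1\}$. Choose $a$ large. ∎

In this example one observation becomes very large and the others adapt to its value. Theorem 4 below shows that, to any fixed accuracy on the exponential scale, boundedly many such observations account for the whole failure.

We return to finite spaces. Let $\Phi$ be $\lambda$-Lipschitz, with $\lambda$ now arbitrary, and let $|\Phi|\le A$. Constants may now depend on $r,d,K,\lambda,A$. Put $A'=2A+1$ and
$$v_i(z)=\log\operatorname{av}_{B\ni i}E[e^{|\phi_B|}|X_i=z]\ \ge0 .$$
Independence and the inequality of the means give $Ee^{\sum v_i}\le K^n$. Also $\sum_BEe^{\psi_B}\le2^rKn^r$. With (2.4) and Markov's inequality, there is $C_0$ such that
$$\Omega=\Big\{\sum_iv_i\le C_0n,\ \ \max_B\psi_B\le C_0n,\ \ |U_n|\le C_0\Big\}$$
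satisfies $\mu(\Omega^c)\le e^{-A'n}$.

Conditioning on a few coordinates weakens correlations on average (Raghavendra and Tan, 2012). Because the kernel is unbounded, we need a version that also holds at rare values of a coordinate.

**Lemma 5.1:** *Given $0<\varepsilon<1/2$, there are $k$ and $n_0$, depending only on $\varepsilon$ and the above parameters, for which the following holds when $n\ge n_0$. Let $u\in\mathbb R^d$ and $\mathcal E\subset\Omega\cap\{|U_n-u|\le\varepsilon\}$, with $\mu(\mathcal E)\ge e^{-A'n}$. Then there are $S$ with $|S|\le k$, a point $x_S$, and a product law $\xi$ concentrated on $\{X_S=x_S\}$, such that, with $\bar H=\sum_{j\notin S}H(\xi_j|\mu_j)$,*
$$0<\mu(\mathcal E|x_S)\le e^{-\bar H+2A'\varepsilon n},\qquad E_\xi|U_n-u|\le2\varepsilon .$$

*Proof:* Let $0<\eta<\varepsilon$, $\delta=\eta/\varepsilon$ and $n\ge1/\eta$. Subscripts on a law denote its marginals. Over all $S$, all $x_S$, and all laws $Q$ on $\mathcal E\cap\{X_S=x_S\}$, maximise
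$$\Psi(S,Q)=-H(Q_{S^c}|\mu_{S^c})+\varepsilon\sum_{j\notin S}H(Q_j|\mu_j)-\eta n|S| .$$
Fix a maximiser and let $\xi=\otimes Q_j$. Then $\bar H\le H(Q_{S^c}|\mu_{S^c})$. Comparison with $(\emptyset,\mu(\cdot|\mathcal E))$ gives $\Psi\ge-A'n$. Hence
$$|S|\le k:=\lceil A'/\eta\rceil,\qquad \bar H\le H(Q_{S^c}|\mu_{S^c})\le2A'n .$$
Comparison with $(S,\mu(\cdot|\mathcal E,x_S))$ gives $\log\mu(\mathcal E|x_S)\le-(1-\varepsilon)\bar H$. This proves the first assertion.

*Step 1. Consequences of maximality.* Let $\ell_T=\log(dQ_{T\setminus S}/d\mu_{T\setminus S})$ and $\ell_j=\ell_{\{j\}}$, so that $\ell_j=0$ for $j\in S$. For $Q'\ll Q$ and $j\notin S$,
$$H(Q'_j|\mu_j)=Q'(\ell_j)+H(Q'_j|Q_j).$$
Therefore $Q$ also maximises $\varepsilon Q'(\sum\ell_j)-H(Q'_{S^c}|\mu_{S^c})$ over $Q'\ll Q$. By the equality case of (2.1), $\ell_{S^c}-\varepsilon\sum_j\ell_j$ is constant on the support of $Q$.

Use this to evaluate $\Psi(S\cup T,Q(\cdot|x_T))-\Psi(S,Q)\le0$, for $T\subset S^c$ and $Q_T(x_T)>0$. The result is
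$$\ell_T(x_T)-\varepsilon\sum_{j\in T}\ell_j(x_j)+\varepsilon\sum_{j\notin T}H(Q_j(\cdot|x_T)|Q_j)\le\eta n|T| .$$
Taking $T=\{j\}$ gives $\ell_j\le2\eta n$. Consequently, for every $T$ with $|T|<r$, whether or not it meets $S$,
$$\sum_{j\notin T}H(Q_j(\cdot|x_T)|Q_j)\le\{2r\eta n-\ell_T(x_T)\}/\varepsilon. \tag{5.2}$$

For $i\in T$ we have $E_Q[\ell_T|X_i]\ge\ell_i(X_i)$. Apply the chain rule for entropy to the elements of $B\setminus\{i\}$ in random order. By (5.2),
$$\beta_i(z):=\operatorname{av}_{B\ni i}H\big(Q_{B\setminus\{i\}}(\cdot|X_i=z)\,\big|\,\xi_{B\setminus\{i\}}\big)\le C\{\eta+\ell_i^-(z)/n\}/\varepsilon .$$
Put $w_i=1+\ell_i^+$ for $i\notin S$, $w_i=1+v_i(x_i)$ for $i\in S$, and $w_B=\sum_{i\in B}w_i$. We have $Q(\ell_i^-)\le1$, and $x_S$ extends to a point of $\Omega$. Hence $\sum_iQ(w_i)\le Cn$. Since $w_i\ell_i^-=\ell_i^-$, also $Q(w_i\beta_i)\le C\delta\,Q(w_i)$. With the inequalities of Pinsker and Cauchy–Schwarz we obtain
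$$\operatorname{av}_BH(Q_B|\xi_B)\le C\delta,\qquad\operatorname{av}_B\int w_B\,d|Q_B-\xi_B|\le C\sqrt\delta. \tag{5.3}$$

*Step 2. Truncation.* Call $B$ ordinary if $|B\cap S|\le1$. The definition of the weights gives
$$\operatorname{av}_B1_{\{B\text{ ordinary}\}}\,\xi(e^{|\phi_B|-w_B})\le K+r|S|/n\le C .$$
Let $t\ge1$. For ordinary $B$, let $\phi'_B$ be the projection of $\phi_B$ onto the ball of radius $w_B+t$. For other $B$ let $\phi'_B=0$. Put $U'=\operatorname{av}_B\phi'_B$.

For ordinary $B$, (2.1) bounds both $Q(|\phi_B-\phi_B'|)$ and $\xi(|\phi_B-\phi_B'|)$ by
$$H(Q_B|\xi_B)+e^{-t}\xi(e^{|\phi_B|-w_B}).$$
The other sets form a proportion at most $r^2k^2/n^2$. For them, (2.1) bounds both means by $2A'n+\log E[e^{|\phi_B|}|x_S]\le Cn$. Since $|\phi'_B|\le2tw_B$, (5.3) now gives
$$E_Q|U_n-U'|+E_\xi|U_n-U'|+|E_QU'-E_\xi U'|\le C(e^{-t}+t\sqrt\delta+k^2/n).$$

*Step 3. Concentration.* For $i\notin S$ we have $w_i\le3\eta n$, so $\sum_{i\notin S}\xi(w_i^2)\le C\eta n^2$. By independence, $\bar w=n^{-1}\sum w_j$ satisfies $\xi(\bar w^2)\le C$. Also $\operatorname{av}_{B\ni i}|\phi_B'|\le2t(w_i+r\bar w)$. The Efron–Stein inequality gives
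$$E_\xi|U'-E_\xi U'|^2\le Ct^2n^{-2}\sum_{i\notin S}\xi(w_i^2+\bar w^2)\le Ct^2\eta .$$
Finally $|E_QU_n-u|\le\varepsilon$. Altogether,
$$E_\xi|U_n-u|\le\varepsilon+C(e^{-t}+t\sqrt\delta+k^2/n).$$
Choose $t$, then $\eta$, then $n_0$. ∎

**Theorem 4:** *Assume (1.1). Let $\Phi$ be $\lambda$-Lipschitz, with $\lambda$ arbitrary, and let $|\Phi|\le A$. For every $\varepsilon>0$ there is $k=k(\varepsilon,r,d,s,K,\lambda,A)$ such that for all $n\ge r$,*
$$0\le F_n(\Phi)-M_{n,k}(\Phi)\le\varepsilon n .$$

*Proof:* The difference is zero when $k\ge n$. So it suffices to bound it by $C\varepsilon n$, for $\varepsilon<1/2$ and $n$ large. First let the spaces be finite.

The set $\Omega^c$ contributes a proportion at most $e^{-n}$ of $e^{F_n(\Phi)}$. Cover the ball of radius $C_0$ by $N_\varepsilon$ balls of radius $\varepsilon$. For one centre $u$, the set $\mathcal E_0=\Omega\cap\{|U_n-u|\le\varepsilon\}$ contributes a proportion at least $1/(2N_\varepsilon)$. For large $n$ this implies $\mu(\mathcal E_0)\ge2e^{-A'n}$ and
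$$F_n(\Phi)\le n\Phi(u)+\log\mu(\mathcal E_0)+C\varepsilon n. \tag{5.4}$$

Apply Lemma 5.1 to $\mathcal E_0$ and delete the cylinder $\{X_S=x_S\}$. Repeat while the remainder has measure at least $\mu(\mathcal E_0)/2$. (A similar exhaustion is used by Göös et al., 2016.) The process ends, no pair $(S,x_S)$ occurs twice, and
$$\mu(\mathcal E_0)/2\le e^{2A'\varepsilon n}\sum_{(S,x_S)\text{ chosen}}\mu_S(x_S)\,e^{-\bar H(S,x_S)} .$$
There are at most $(n+1)^k$ sets $S$. Take the one whose part $\Sigma_S$ of this sum is largest.

Define $Q\in\mathcal P_k$ by drawing a chosen $x_S$ with probability $\mu_S(x_S)e^{-\bar H(S,x_S)}/\Sigma_S$, and then drawing the other coordinates from the corresponding $\xi$. By the chain rule $H(Q)=-\log\Sigma_S$. Also $E_Q\Phi(U_n)\ge\Phi(u)-2\lambda\varepsilon$. With (5.4), this gives $M_{n,k}(\Phi)\ge F_n(\Phi)-C\varepsilon n$ for large $n$.

For general spaces use the approximations $U^{(j)}$ of Theorem 1, with $n$ fixed. The laws $Q^{(j)}$ just constructed, regarded as densities on the original space, belong to $\mathcal P_k$. Their entropies are bounded in $j$, so these densities are uniformly integrable. Since $\Phi$ is bounded, $E_{Q^{(j)}}|\Phi(U^{(j)})-\Phi(U_n)|\to0$ and $F_n^{(j)}(\Phi)\to F_n(\Phi)$. ∎

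Theorem 4 applies to tails at any level $a$, with an arbitrarily small shift of the level. Indeed, for $\Phi(u)=-A\min\{1,(a-g(u))_+/\varepsilon\}$,
$$P(g(U_n)\ge a)\le e^{F_n(\Phi)}\le P(g(U_n)>a-\varepsilon)+e^{-An}.$$

**Comment:** Under $\delta_m=O((2m)!)$, the reduction to independent variables, in the form (1.2), holds for $\lambda<1/r$. It can fail by an exponential factor for every $\lambda>1/r$, where Theorem 4 takes its place.

The order $\log n$ in (1.2) cannot be lowered, as the binomial distribution shows. Nor can (4.1) simply be omitted. Take random signs, the kernel $-xy$, even $n$ and $a=1/(n-1)$. Then $P(U_n\ge a)=P(\sum X_i=0)$ is of order $n^{-1/2}$, whereas $I_n(a)=\log2$.

We have not treated the boundary case $\lambda=s/r$ of Theorem 1, and we do not identify the exact power of $n$ in (1.3).
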